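\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\let\phi\varphi
\def\Y{\{0,1\}}
\def\C{\mathcal C}
\def\F{\mathcal F}
\def\E{\mathbf E}
\def\m{\mathbf m}
\def\M{\mathbf M}
\def\Err{\operatorname{Err}}

\begin{document}
\title{On pattern recognition by an ideal data compressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Computable predictors cannot attain the sample complexity promised by statistical learning theory, because they would compress data too well. We study the converse question: whether ideal compression is by itself enough for pattern recognition. Write the objects and their labels as one string, and predict each label as the next bit, giving each finite string the weight $2^{-K}$, where $K$ is its prefix complexity. We show that on every sequence of $n$ examples, and for every computable Lipschitz proper loss, this rule is worse than a computable predictor of length $k$ by at most $\sqrt{nk}$, up to logarithmic factors. Nothing is assumed about the objects or the labels. The same rule attains the agnostic VC bound, up to logarithmic factors in the accuracy, for all effectively enumerable classes at once.

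It is essential that the weights are put on finite strings. Solomonoff's predictor has no distribution-free sample bound at all, even for i.i.d.\ examples labelled by a constant function with noise.
\end{abstract}

\section{Introduction}\label{sec:intro}
In pattern recognition we see examples $x_1,y_1,\dots,x_{i-1},y_{i-1}$ and have to guess the label $y_i$ of the next object $x_i$. To come within $\epsilon$ of the best function in a class of VC dimension $d$, about $d/\epsilon^2$ examples suffice, however complicated their distribution is \cite{dev}. In particular, the number of examples needed to compete with a computable function is linear in the length of its program.

Ryabko \cite{ry} showed that for a computable predictor this number exceeds every computable function of the length. His proof turns a good predictor into a data compressor which is too good to be computable. Further limits on computable predictors were found by Soloveichik \cite{solov} and by Sterkenburg \cite{ste}, who constructed a decidable class of finite VC dimension that no computable predictor learns.

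Thus learning requires compression. Here we ask whether compression yields learning. Let $K$ be the prefix Kolmogorov complexity, that is, the code length of the ideal compressor. Put
$$
Q(w):=\sum_{v\in\Y^*}2^{-K(wv)},\qquad q(w):=\frac{Q(w1)}{Q(w0)+Q(w1)},
$$
and take $q(x_1y_1\dots x_{i-1}y_{i-1}x_i)$ as the probability that $y_i=1$. This next-bit rule is due to Cover \cite{cov}. It is not told which bits are labels, which class it should compete with, or how errors are counted. Solomonoff's predictor is defined in the same way from a prior $\M$ on possibly infinite strings. The usual analysis of such rules \cite{sol} bounds their errors by the complexity of the whole source. This includes the distribution of the objects, so it gives no distribution-free bound.

We show that Cover's rule competes with every computable predictor on every individual sequence of examples. The regret is statistically optimal up to logarithmic factors and does not depend on the complexity of the objects (Theorem~\ref{th:main}). The rule also has sample complexity linear in the VC dimension for every effectively enumerable class, including those that no computable predictor learns (Theorem~\ref{th:vc}). Both statements are false for every version of Solomonoff's prior (Theorem~\ref{th:neg}). Solomonoff \cite{sol} found his prior superior to Cover's on computable sources; in pattern recognition the order is reversed.

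Whether a universal next-bit predictor learns labels interleaved with arbitrary data is a question of Hutter \cite{hut}. Lattimore, Hutter and Gavane \cite{lhg} proved that the normalised prior $\M$ eventually predicts labels which are given exactly by a computable rule. They asked for a rate and for an extension to stochastic labels; Wyeth and Hutter \cite{wh} considered such an extension unlikely. Bauwens and Kuznetsov \cite{bk} showed that the error probabilities on the selected bits can have an infinite sum. For online classification with a computable target, they gave a bound polynomial in its length, provided its running time is computably bounded. Kusum \cite{kus} obtained bounds for stochastic patterns by giving the machines in the prior a reflective oracle. These results assume that a computable description of the labels is correct. We know of no earlier bound, for Cover's prior or Solomonoff's, in which both objects and labels are arbitrary.

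The difficulty is that $Q$ is not computable. A computable prior which predicts labels badly can be improved by changing its label predictions and keeping the rest. For $Q$ this can only be done to one of its computable approximations, and naming the right approximation may cost more than is gained. Our main tool is a maximal inequality which treats all approximations at once. Its proof uses the ``be the leader'' argument of online learning \cite{kv}, the dyadic martingale decomposition of Peligrad, Utev and Wu \cite{puw}, and a stopping argument of John--Nirenberg type \cite{jn}. The negative result combines a leftmost-path construction in the spirit of Hutter and Muchnik \cite{hm} with Shamir's secret sharing \cite{sha}.

\section{Preliminaries}\label{sec:pre}
We write $u\sqsubseteq v$ if the binary string $u$ is a prefix of $v$, and $\log$ for $\log_2$. The supremum of the empty set is $0$.

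A \emph{discrete semimeasure} is a function $\nu\ge0$ on strings with $\sum_v\nu(v)\le1$. Fix any lower semicomputable discrete semimeasure $\m$ which dominates all such semimeasures up to constant factors; $\m(v)=2^{-K(v)}$ is an example. If a program $e$ computes a discrete semimeasure $\nu$ from below, then
\begin{equation}\label{eq:univ}
\m(v)\ge2^{-K(e)-O(1)}\nu(v)\quad\text{for all }v,
\end{equation}
where the constant depends only on $\m$; see \cite{livi}. Put $Q(w):=\sum_v\m(wv)$ and define $q$ from $Q$ as in the introduction.

Fix also a computable sequence $0=\m_0\le\m_1\le\dots$ of finite tables of rationals converging to $\m$. Their indices are called \emph{stages}. Define $Q_t$ and $q_t$ from $\m_t$ in the same way, with $0/0:=1/2$. Since $Q>0$, we have $q_t(w)\to q(w)$ for every $w$.

The \emph{objects} form a decidable prefix-free set $X$ of strings, such as all strings of a given length, or the self-delimiting codes of rational vectors. A \emph{sample} of size $n$ is a string $z=x_1y_1\dots x_ny_n$ with $x_i\in X$ and $y_i\in\Y$. The samples of a given size form a prefix-free set. We write $w_i:=x_1y_1\dots x_{i-1}y_{i-1}x_i$. A \emph{predictor} is a function $\phi$ from such strings to $[0,1]$. A labelling function $\eta:X\to\Y$ is the predictor $w_i\mapsto\eta(x_i)$.

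A \emph{loss} is a function $\ell:[0,1]\times\Y\to[0,1]$ which is $\Lambda$-Lipschitz in its first argument, for an integer $\Lambda\ge1$, and \emph{proper}: for each $p$, the value $(1-p)\ell(p',0)+p\,\ell(p',1)$ is minimised at $p'=p$. The square loss is an example. The \emph{regret} of $q$ with respect to $\phi$ is
$$
R(z):=\sum_{i=1}^n\big(\ell(q(w_i),y_i)-\ell(\phi(w_i),y_i)\big).
$$
Define $R_t$ likewise, with $q_t$ in place of $q$. For samples $u,v$ let $R_t(v\mid u):=R_t(uv)-R_t(u)$. We denote by $K(\phi,\ell)$ the least prefix complexity of a program which decides $X$ and computes $\phi$, $\ell$ and $\Lambda$.

To turn $q$ into a classifier, let $1/\epsilon\ge4$ be an integer. Draw $\theta$ uniformly from $[\frac12-\epsilon,\frac12+\epsilon]$ and predict $1$ if and only if $q(w_i)>\theta$. Thus the classifier takes the more probable label and randomises only near ties. Let $\Err(z)$ be its expected number of errors on $z$, and let $\Err_t(z)$ be the same for $q_t$. Put
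$$
\ell_\epsilon(p,0):=\E_\theta\big[\theta\,\mathbf 1\{p>\theta\}\big],\qquad
\ell_\epsilon(p,1):=\E_\theta\big[(1-\theta)\mathbf 1\{p\le\theta\}\big].
$$
This is a loss with $\Lambda=1/\epsilon$; it is proper because $\theta(1-p)<(1-\theta)p$ exactly when $p>\theta$. Moreover, $2\ell_\epsilon$ differs from the probability of error by at most $2\epsilon$. So if a $\Y$-valued predictor $\phi$ makes $\Err_\phi(z)$ errors on $z$, then for this loss
\begin{equation}\label{eq:err}
\Err_t(z)\le\Err_\phi(z)+2R_t(z)+4\epsilon n,
\end{equation}
and the same holds without the index $t$.

\section{Main results}\label{sec:main}
For integers $1\le k\le n$ put
$$
\rho(n,k):=c_0\sqrt{nk}\,\log^2\frac{2\Lambda n}{k},
$$
where $c_0$ is a sufficiently large absolute integer constant. The letter $C$ denotes constants which depend only on $\m$.

\begin{theorem}\label{th:main}
Let $\phi$ be a computable predictor and $\ell$ a computable loss, and let $K(\phi,\ell)+C\log(2n)\le k\le n$. Then
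$$
R(z)\le\rho(n,k)\quad\text{for every sample $z$ of size $n$.}
$$
\end{theorem}

The sample is arbitrary, so it may be chosen by an adversary who sees the predictions. Taking $\ell=\ell_\epsilon$ and using (\ref{eq:err}), we obtain a sample bound linear in the length of the labelling function. Here $K(\eta)$ is the complexity of a program which decides $X$ and computes $\eta$.

\begin{corollary}\label{cor:one}
Let $\eta$ be a computable labelling function and let
$$
n\ge C\Big(K(\eta)+\log\frac1\epsilon\Big)\frac{1}{\epsilon^2}\log^4\frac1\epsilon .
$$
Then $\Err(z)\le\Err_\eta(z)+6\epsilon n$ for every sample $z$ of size $n$.
\end{corollary}

A class of finite VC dimension may contain functions of unbounded length, and empirical risk minimisation over it need not be computable. Nevertheless, for i.i.d.\ data the length can be replaced by the dimension. Call a class $\C=\{\eta_1,\eta_2,\dots\}$ \emph{effective} if one program decides $X$ and computes $(j,x)\mapsto\eta_j(x)$. Let $K(\C)$ be the least complexity of such a program.

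\begin{theorem}\label{th:vc}
Let $\C$ be an effective class of VC dimension $d$, let $0<\delta<1$, and let
$$
n\ge C\Big(d+K(\C)+\log\frac1{\epsilon\delta}\Big)\frac{1}{\epsilon^2}\log^4\frac1\epsilon .
$$
If $z$ consists of $n$ independent examples from any distribution on $X\times\Y$, then with probability at least $1-\delta$
$$
\Err(z)\le\min_{\eta\in\C}\Err_\eta(z)+14\epsilon n .
$$
The same holds for every exchangeable distribution of $z$.
\end{theorem}

Both theorems rest on the following inequality, in which $\phi$ need not be computable. Note that each sample may use its own stage.

\begin{proposition}\label{pr:max}
For any predictor $\phi$, any loss $\ell$ and $1\le k\le n$,
$$
\sum_{z}\sup\{Q_t(z):R_t(z)>\rho(n,k)\}\le2^{-k},
$$
where the sum is over samples of size $n$ and the supremum is over stages.
\end{proposition}

We first prove three lemmas, then the proposition, and then the theorems. Think of the prior as a distribution of a string together with the time $T$ at which its weight is enumerated. Lemmas~\ref{l:lead} and~\ref{l:conc} show that the regret at time $T$ is rarely large. Lemma~\ref{l:block} passes from $T$ to an arbitrary stage.

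For $a=(a_0,a_1)\in[0,\infty)^2$ put
$$
|a|:=a_0+a_1,\qquad f(a):=a_1/|a|,\qquad L(a,p):=a_0\ell(p,0)+a_1\ell(p,1).
$$
Let $\Psi(a):=\min_pL(a,p)$. Since $\ell$ is proper, $\Psi(a)=L(a,f(a))$.

\begin{lemma}\label{l:lead}
For all $a,a'\in[0,\infty)^2$ and $p\in[0,1]$,
\begin{gather}
0\le L(a,p)-\Psi(a)\le2|a|\,|p-f(a)|,\label{eq:one}\\
0\le\Psi(a+a')-\Psi(a)-\Psi(a')\le4|a'|\,|f(a')-f(a+a')|.\label{eq:two}
\end{gather}
If $a(t)$ is continuous and nondecreasing in both coordinates, then
\begin{equation}\label{eq:three}
\sum_{y}\int_s^{s'}\ell\big(f(a(t)),y\big)\,da_y(t)=\Psi(a(s'))-\Psi(a(s)).
\end{equation}
\end{lemma}
\begin{proof}
For (\ref{eq:one}) we may assume $|a|=1$. Let $\bar a:=(1-p,p)$ and $\Delta:=|p-f(a)|$. The functions $L(a,\cdot)$ and $L(\bar a,\cdot)$ differ by at most $\Delta$, so
$$
L(a,p)\le L(\bar a,p)+\Delta\le L(\bar a,f(a))+\Delta\le\Psi(a)+2\Delta.
$$
For (\ref{eq:two}), add the inequalities (\ref{eq:one}) for $a$ and $a'$ with $p=f(a+a')$, and note that $|a|\,|p-f(a)|=|a'|\,|p-f(a')|$.

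Finally, for $a\le a'$ the definition of $\Psi$ gives
$$
L(a'-a,f(a'))\le\Psi(a')-\Psi(a)\le L(a'-a,f(a)).
$$
Sum this over a fine partition of $[s,s']$. If $a(s)\ne0$, the integrand in (\ref{eq:three}) is continuous and both outer sums tend to its left-hand side. The case $a(s)=0$ follows by passing to the limit.\qed
\end{proof}

In the next lemma $b$ is a power of two. Let $V$ be a random sample of size at most $b$ which takes finitely many values. Let $T$ be a bounded real random variable without atoms, defined on the same space. Write $W_i$ and $Y_i$ for the strings $w_i$ and the labels of $V$. A term involving $W_i$ is taken to be $0$ when $V$ has fewer than $i$ examples. For an interval $J$ put
$$
a_J(w):=\big(\Pr\{wy\sqsubseteq V,\ T\in J\}\big)_{y=0,1},\qquad f_J(w):=f(a_J(w)).
$$
The index $t$ stands for $J=(-\infty,t]$, and the index $\infty$ for the whole line.

\begin{lemma}\label{l:conc}
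Suppose that each function $t\mapsto f_t(w)$ has total variation at most $h$ on the half-line where $a_t(w)\ne0$. Let $p\ge\max\{2,\ln(b^2\Lambda h+1)\}$. Then for any predictor $\phi$
$$
\Pr\Big\{\sum_{i=1}^b\big(\ell(f_T(W_i),Y_i)-\ell(\phi(W_i),Y_i)\big)>c_1p\sqrt b\log(2b)\Big\}\le2^{1-p},
$$
where $c_1$ is an absolute constant.
\end{lemma}
\begin{proof}
The value $f_\infty(W_i)$ is the conditional probability of $Y_i=1$. As $\ell$ is proper, the terms $\ell(f_\infty(W_i),Y_i)-\ell(\phi(W_i),Y_i)$ are supermartingale differences with values in $[-1,1]$. By Azuma's inequality their sum exceeds $\sqrt{2bp}$ with probability at most $e^{-p}$. It remains to bound the sum of
$$
g_i:=\ell(f_T(W_i),Y_i)-\ell(f_\infty(W_i),Y_i).
$$

\emph{A filtration.} For each $w$ cut the time axis at no more than $b\Lambda h$ points, so that on each piece $f_t(w)$ oscillates by at most $1/(b\Lambda)$. Times with $a_t(w)=0$ are disregarded here. The cuts for $W_1,\dots,W_j$ together divide the axis into at most $N:=b^2\Lambda h+1$ intervals. Let $\F_j$ be generated by the first $j$ examples of $V$ (all of them, if there are fewer) and by the interval containing $T$. This is a filtration. The variables $\bar g_i:=\E(g_i\mid\F_i)$ satisfy $|\bar g_i-g_i|\le1/b$ almost surely.

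On an atom of $\F_j$ with interval $J$, let $\pi_j$ be the conditional probability of $T\in J$ given only the first $j$ examples. There are at most $N$ intervals, so $\Pr\{\pi_j\le s\}\le Ns$ for all $s$. Hence $\ln(1/\pi_j)$ is stochastically dominated by $\ln N$ plus a standard exponential variable, and
\begin{equation}\label{eq:pi}
\|\ln(1/\pi_j)\|_p\le\ln N+p\le2p.
\end{equation}

\emph{Conditional sums.} For an interval of indices $I=\{j+1,\dots,j+|I|\}$ put $e_I:=\E(\sum_{i\in I}g_i\mid\F_j)$. We claim that
\begin{equation}\label{eq:proj}
|e_I|\le6\sqrt{|I|\ln(1/\pi_j)}.
\end{equation}
Fix an atom of $\F_j$. If $V$ has fewer than $j$ examples on it, then $e_I=0$. Otherwise the atom is $A=\{v\sqsubseteq V,\ T\in J\}$, where $v$ has size $j$ and $J$ has endpoints $s<t$, possibly infinite. Let $i>j$, and let $w$ be a value of $W_i$ extending $v$. Omitting the argument $w$, we have $a_t=a_s+a_J$, and (\ref{eq:three}) gives
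$$
\E\big[g_i\,\mathbf 1\{W_i=w,\ T\in J\}\big]
=\big(\Psi(a_s+a_J)-\Psi(a_s)-\Psi(a_J)\big)-\big(L(a_J,f_\infty)-\Psi(a_J)\big).
$$
Apply (\ref{eq:two}) and (\ref{eq:one}) to the two brackets and sum over $w$. This yields
$$
|\E(g_i\mid A)|\le4\,\E\big(|f_J(W_i)-f_t(W_i)|+|f_J(W_i)-f_\infty(W_i)|\ \big|\ A\big).
$$
The law of $V$ given $A$ is at most $1/\pi_j$ times its law given $\{v\sqsubseteq V,\ T\le t\}$. So the Kullback--Leibler divergence of the first law from the second is at most $\ln(1/\pi_j)$. Under these laws the conditional probabilities of the label $1$ are $f_J$ and $f_t$. By the chain rule and Pinsker's inequality,
$$
\sum_{i>j}\E\big((f_J(W_i)-f_t(W_i))^2\mid A\big)\le\tfrac12\ln(1/\pi_j).
$$
The same holds with $\infty$ in place of $t$. The Cauchy--Schwarz inequality now gives (\ref{eq:proj}). Together with (\ref{eq:pi}) it shows that $\|e_I\|_p\le6\sqrt{2p|I|}$.

\emph{Dyadic decomposition.} Write $I'$ and $I''$ for the halves of a dyadic interval $I\subseteq\{1,\dots,b\}$. Then
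$$
\sum_{i=1}^b\bar g_i=\sum_{i=1}^b(\bar g_i-e_{\{i\}})+\sum_{l=1}^{\log b}\ \sum_{|I|=2^l}(e_{I'}+e_{I''}-e_I)+e_{\{1,\dots,b\}} .
$$
The first sum on the right, and the inner sum for each $l$, are sums of martingale differences. Indeed, each term is measurable at the end of its interval and has conditional mean zero at its beginning. For martingale differences $d_i$ and $p\ge2$ one has $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ \cite{rio}. Each of these sums therefore has $L_p$ norm $O(p\sqrt b)$, and so does the last term. Thus $\|\sum_ig_i\|_p=O(p\sqrt b\log(2b))$. By Markov's inequality, the sum exceeds twice its norm with probability at most $2^{-p}$.\qed
\end{proof}

\begin{lemma}\label{l:block}
Let $b$ be a power of two and $r:=c_2\sqrt b\log^2(2\Lambda b)$, where $c_2$ is a sufficiently large absolute constant. Let $u$ be a sample, $t$ a stage, and $G$ a finite set of samples of the same size $j\le b$. Suppose that each $v\in G$ has a stage $S(v)\le t$ with $R_{S(v)}(v\mid u)>r$. Then
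$$
\sum_{v\in G}Q_{S(v)}(uv)\le\frac{Q_t(u)}{4b}.
$$
\end{lemma}
\begin{proof}
We may assume that $G\ne\emptyset$ and that all terms of the sum are positive. For $v\in G$, and for a string $w$ consisting of a sample followed by an object, put
$$
\lambda(v):=\frac{Q_{S(v)}(uv)}{Q_t(u)},\qquad \mu_s(w):=\frac{Q_s(uw0)+Q_s(uw1)}{Q_t(u)} .
$$
Discard each $v$ for which $\mu_{S(v)}(w)<\mu_t(w)/(8b^2)$ holds at one of its prefixes $w=w_i$. The samples discarded at a given $w$ have total $\lambda$-weight at most $\mu_s(w)$, where $s$ is the largest of their stages. This is less than $\mu_t(w)/(8b^2)$. Summing over $w$ and $i$, we lose weight at most $1/(8b)$. Let $G'$ be the set of remaining samples.

Let $\gamma:=1/(16\Lambda b^3)$. For a string $\omega$, let $V(\omega)$ be the longest sample of size at most $j$ which is a prefix of $\omega$. Define a measure on pairs (sample, time) as the sum of three parts. In each part the mass is spread uniformly over the stated time interval.
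\begin{enumerate}
\item For each $\omega$ and each stage $1\le s\le t$, give $V(\omega)$ the mass $(\m_s(u\omega)-\m_{s-1}(u\omega))/Q_t(u)$ over $[2s-2,2s-1]$.
\item For each $\omega$, give $V(\omega)$ the mass $\gamma\,\m_t(u\omega)/Q_t(u)$ over $[-1,0]$.
\item Give each $v\in G'$ the mass $\gamma\lambda(v)$ over $[2S(v)-1,2S(v)]$.
\end{enumerate}
The first part gives the samples extending $w$ the mass $\mu_t(w)$, and each of the other two gives them at most $\gamma\mu_t(w)$. The total mass is at most $2$. Let $(V,T)$ be distributed according to the normalised measure.

For vectors $0\ne a\le a'$ we have
\begin{equation}\label{eq:var}
|f(a')-f(a)|\le1-|a|/|a'|\le\ln(|a'|/|a|).
\end{equation}
The function $\tau\mapsto f_\tau(w)$ is constant on $(-1,0]$. After time $0$, the mass $|a_\tau(w)|$ grows by a factor of at most $2/\gamma$. Hence Lemma~\ref{l:conc} applies with $h=\ln(2/\gamma)$ and the predictor $w\mapsto\phi(uw)$. Choose an admissible $p=O(\log(2\Lambda b))$ with $2^{1-p}\le\gamma/(16b)$. If $c_2$ is large enough, the sum in that lemma exceeds $r-1$ with probability at most $\gamma/(16b)$.

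Now take $v\in G'$, a time $\tau\in[2S(v)-1,2S(v)]$, and a prefix $w=w_i$ of $v$. By time $\tau$ the first part has contributed exactly the stages up to $S(v)$. By (\ref{eq:var}),
$$
|f_\tau(w)-q_{S(v)}(uw)|\le\frac{2\gamma\mu_t(w)}{\mu_{S(v)}(w)}\le16\gamma b^2=\frac1{\Lambda b}.
$$
So at the pair $(v,\tau)$ the sum in Lemma~\ref{l:conc} is at least $R_{S(v)}(v\mid u)-1>r-1$. The third part gives these pairs probability at least $\frac\gamma2\sum_{v\in G'}\lambda(v)$. Therefore $\sum_{v\in G'}\lambda(v)\le1/(8b)$.\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{pr:max}.}
Let $b$ be the power of two with $n/k\le b<2n/k$, and let $r$ be as in Lemma~\ref{l:block}. Given a sample $z$ of size $n$, a sample $u\sqsubseteq z$ and a stage $s$, cut the part of $z$ after $u$ into segments. A segment ends as soon as its regret at stage $s$ exceeds $r$, in which case it is called \emph{heavy}. If this has not happened after $b$ examples, or by the end of $z$, the segment ends there and is called \emph{light}. Let $D(u,z,s)$ be the number of heavy segments minus the number of light ones.

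We claim that for any finite set of extensions $z$ of $u$ of size $n$, and any stages $S(z)\le t$,
\begin{equation}\label{eq:ind}
\sum_zQ_{S(z)}(z)\,2^{D(u,z,S(z))}\le Q_t(u).
\end{equation}
We use downward induction on the size of $u$; size $n$ is trivial. Group the samples $z$ by their first segment $v$ and by its type. Let $s$ be the largest stage in a group. By induction the group contributes at most $2Q_s(uv)$ if $v$ is heavy, and at most $\frac12Q_s(uv)$ if it is light.

All light first segments have the same size, so together they contribute at most $Q_t(u)/2$. In a heavy group $R_s(v\mid u)>r$. Applying Lemma~\ref{l:block} to each of the $b$ possible sizes, we see that the heavy groups contribute at most $2b\cdot Q_t(u)/(4b)$. This proves (\ref{eq:ind}).

Now let $u$ be empty. Each segment has regret at most $r+1$, and there are at most $k$ light segments. So $R_s(z)>3k(r+1)$ implies $D(u,z,s)\ge k$. For $c_0$ large enough, $3k(r+1)\le\rho(n,k)$. The proposition follows from (\ref{eq:ind}), since $Q_t(u)\le1$ and the finite set and the stages were arbitrary.\qed

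\medskip\noindent\emph{Proof of Theorem~\ref{th:main}.}
For samples of size $n$ put
$$
\nu(z):=2^k\sup\{Q_t(z):R_t(z)>\rho(n,k)\},
$$
and let $\nu$ be $0$ on other strings. By Proposition~\ref{pr:max}, $\nu$ is a discrete semimeasure. It is computed from below by a program of complexity $K(\phi,\ell)+O(\log(2n))$.

Suppose that $R(z)>\rho(n,k)$. Then $R_t(z)>\rho(n,k)$ for all large $t$, so $\nu(z)=2^kQ(z)$. By (\ref{eq:univ}),
$$
Q(z)\ge\m(z)\ge2^{k-K(\phi,\ell)-O(\log(2n))}Q(z).
$$
For $C$ large enough this contradicts $Q(z)>0$.\qed

\medskip\noindent\emph{Proof of Theorem~\ref{th:vc}.}
We may assume that $\delta$ is a power of two. Take $\ell=\ell_\epsilon$ and $k:=\lfloor n/A\rfloor$, where $A$ is an integer of order $\epsilon^{-2}\log^4(1/\epsilon)$, chosen so that $\rho(n,k)\le\epsilon n$ and $(en/k)^k\le e^{\epsilon^2n}$. For any prescribed constant $C'$, taking $C$ large ensures that
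$$
k\ge d+K(\C)+\log(1/\delta)+C'\log(2n)\qquad\text{and}\qquad5ne^{-\epsilon^2n}\le\delta/2 .
$$
Let $E^*(z):=\min_{\eta\in\C}\Err_\eta(z)$. Let $\phi$ predict with the first function of $\C$ which makes the fewest errors on the past examples; this predictor need not be computable. The \emph{orbit} of a sample is the set of its reorderings. Call $z$ \emph{typical} if $\Err_\phi(z)\le E^*(z)+8\epsilon n$.

We first check that at most a fraction $\delta/2$ of each orbit is not typical. Order a given sample at random. By Sauer's lemma, $\C$ has at most $e^{\epsilon^2n}$ restrictions to its objects. Apply Hoeffding's inequality for sampling without replacement \cite{hoe} and the union bound. Except with probability $4ne^{-\epsilon^2n}$, for all $\eta\in\C$ and all $i$, the error frequencies of $\eta$ on the first $i$ and on the last $i$ examples are within $\epsilon\sqrt{n/i}$ of $\Err_\eta(z)/n$. In that case, for $1\le i<n$, the conditional probability that $\phi$ errs at step $i+1$ is at most
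$$
E^*(z)/n+2\epsilon\sqrt{n/i}+\epsilon\sqrt{n/(n-i)} .
$$
Including the first step, these probabilities sum to at most $E^*(z)+7\epsilon n$. By Azuma's inequality, the number of errors exceeds their sum by more than $\epsilon n$ with probability at most $e^{-2\epsilon^2n}$. This gives the required fraction.

Call $z$ \emph{$t$-bad} if $\Err_t(z)>\min_{j\le t}\Err_{\eta_j}(z)+14\epsilon n$. By (\ref{eq:err}), a typical $t$-bad sample has $R_t(z)>\rho(n,k)$. For an orbit $O$, let $g_t(O)$ be the $\lceil\delta|O|\rceil$-th largest of the values $Q_t(z)$ over the $t$-bad $z\in O$, or $0$ if there are too few such $z$. Put $g(O):=\sup_tg_t(O)$. If $g_t(O)>0$, then at least $\delta|O|/2$ members of $O$ are typical, are $t$-bad and have $Q_t(z)\ge g_t(O)$. Proposition~\ref{pr:max} therefore gives
$$
\frac\delta2\sum_O|O|\,g(O)\le2^{-k}.
$$
So assigning $\delta2^{k-1}g(O)$ to each member of each orbit $O$ defines a discrete semimeasure. Its definition does not mention $\phi$, and it is computed from below by a program of complexity $K(\C)+O(\log(2n))$. By (\ref{eq:univ}), for $C'$ large enough,
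\begin{equation}\label{eq:orb}
Q(z)\ge2g(O)\quad\text{for all }z\in O.
\end{equation}

Suppose that at least $\delta|O|$ members of $O$ violate the conclusion of the theorem. Let $z$ be the one with the $\lceil\delta|O|\rceil$-th largest value of $Q$. All these members are $t$-bad for large $t$, so $g(O)\ge Q(z)>0$. This contradicts (\ref{eq:orb}). Finally, every exchangeable distribution is a mixture of uniform distributions on orbits.\qed

\section{On tightness of the positive results}\label{sec:tight}
We now examine the rate, the summation over steps, and the choice of the prior.

The rate is optimal up to logarithmic factors. Take $k$ fixed simple objects, repeat each $n/k$ times, and label the sample by fair coin tosses. Any classifier makes $n/2$ errors on average. The best labelling of these objects has complexity $O(k)$ and makes $n/2-\Omega(\sqrt{nk})$ errors on average. We do not know whether the logarithmic factors can be removed.

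The total number of errors cannot be replaced by the error at the last step. From now on let $X$ be the set of self-delimiting codes $1^{|s|}0s$ of strings $s$. Let $w^{(n)}$ consist of $n$ copies of the code of $n$, separated by labels $0$. These strings are pairwise incomparable, so $\nu(w^{(n)}1):=Q(w^{(n)})$ defines a lower semicomputable discrete semimeasure. The semimeasure $(\m+4\nu)/5$ is universal, and its forecast at $w^{(n)}$ is at least $4/5$. Thus for every $n$ there is a one-point distribution, with label $0$, on which its classifier surely errs at step $n$.

We turn to Solomonoff's prior. A \emph{continuous semimeasure} is a function $\nu\ge0$ on strings which is at most $1$ on the empty string and satisfies $\nu(w)\ge\nu(w0)+\nu(w1)$. Let $\M$ be any lower semicomputable continuous semimeasure which dominates all such semimeasures up to constant factors. Its classifier is defined as before from $\M(w1)/(\M(w0)+\M(w1))$. A continuous semimeasure can give weight to a string at one stage and decide how to continue it at a later one. There is then no single time $T$ at which a string receives its weight, and the proof of Lemma~\ref{l:block} breaks down. The conclusions fail as well.

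\begin{theorem}\label{th:neg}
For every such $\M$ there is $\gamma>0$ with the following property. For all sufficiently large $n$ there is a finitely supported distribution $P$ on $X\times\Y$ such that:
\begin{itemize}
\item the label is independent of the object and equals $1$ with probability $2/3$;
\item for every $\epsilon\le1/4$, the classifier based on $\M$ makes at least $(1/3+\gamma)n$ errors in expectation on $n$ independent examples from $P$.
\end{itemize}
\end{theorem}
The constant function $1$ makes $n/3$ errors in expectation. So the sample complexity of Solomonoff's predictor is infinite already for the class consisting of this one function.

\begin{proof}
The value of a function on a set of strings means the sum of its values on that set.

\emph{The distributions.} Fix $n$ and the least prime field with more than $(n+1)^2+1$ elements. Given a \emph{secret} $s\in\{0,1,2\}^n$, choose independent uniformly random polynomials $F_1,\dots,F_n$ with $\deg F_i\le i$ and $F_i(0)=s_i$. Under $P_F$ the object is the code of $(n,\xi,F_1(\xi),\dots,F_n(\xi))$ for a uniform nonzero $\xi$. The label is independent of it, with probabilities $\mu(1)=2/3$ and $\mu(0)=1/3$.

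Let $\sigma\in\{0,1,2\}^j$ with $0\le j\le n$. For a string $w=x_1y_1\dots x_{j+1}$ whose objects have distinct points $\xi$, let $P_\sigma(w)$ be the probability, over $F$ and the examples, that $w_{j+1}=w$ when the secret extends $\sigma$. This does not depend on the extension, since for $i>j$ the values of $F_i$ at $j+1$ distinct nonzero points are uniform. For $i\le j$ these values determine $s_i$. Hence the supports $\Omega_\sigma$ of the $P_\sigma$ are disjoint for distinct $\sigma$ of the same length. For each digit $e$, the extensions of $wy$ have total $P_{\sigma e}$-weight at most $\mu(y)P_\sigma(w)$.

Let $n_e(\sigma)$ be the number of digits $e$ in $\sigma$. Let $A_\sigma$ consist of those $w\in\Omega_\sigma$ in which $y_i=0$ whenever $\sigma_i=2$. The points $\xi$ are distinct with probability at least $1/2$, so
\begin{equation}\label{eq:A}
P_\sigma(A_\sigma)\ge3^{-n_2(\sigma)}/2 .
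\end{equation}

\emph{Two semimeasures.} Given integers $\beta\ge1$ and $l\ge0$, put $N:=\beta2^l\M$ and $\kappa:=1/(72\beta)$. Put also
$$
\alpha_\sigma:=\kappa^{n_0(\sigma)}(1-\kappa)^{n_1(\sigma)+n_2(\sigma)},\qquad
\beta_\sigma:=\beta-\frac{n_2(\sigma)}{72},\qquad
c_\sigma(w):=\alpha_\sigma3^{n_2(\sigma)}P_\sigma(w).
$$
We enumerate a set of \emph{active} words $\sigma$, starting with the empty word $\emptyset$. When a word $\sigma$ of length less than $n$ becomes active, we activate $\sigma0$ and wait until one of the following is discovered:
$$
\text{(i)}\ \ N(A_{\sigma0})>\kappa\beta_\sigma\alpha_\sigma,\qquad\qquad
\text{(ii)}\ \ \sum_{w\in A_\sigma}N(w1)>\alpha_\sigma/36 .
$$
We activate $\sigma1$ if (i) is discovered first and $\sigma2$ if (ii) is discovered first, never both.

Let $\nu$ be the least nonnegative function with $\nu(v)\ge\nu(v0)+\nu(v1)$ for all $v$ such that
$$
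\nu(w0)\ge c_\sigma(w)/3\quad\text{for all active $\sigma$ of length less than $n$ and all }w\in A_\sigma .
$$
It is lower semicomputable uniformly in $n,\beta,l$. We show by downward induction that $\nu(w)\le c:=c_\sigma(w)$ for active $\sigma$ and $w\in A_\sigma$. For length $n$ we have $\nu(w)=0$. In general, only $\sigma$ and its extensions impose conditions on strings extending $w$. By induction, $\sigma0$ needs weight at most $\kappa\mu(y)c$ at $wy$, and $\sigma1$ needs at most $(1-\kappa)\mu(y)c$. The word $\sigma2$ needs at most $(1-\kappa)c$ at $w0$ and nothing at $w1$. So if $\sigma2$ is not active, then $\nu(wy)\le\mu(y)c$ for both $y$. If it is active, then $\nu(w0)\le\kappa c/3+(1-\kappa)c$ and $\nu(w1)\le2\kappa c/3$. In both cases $\nu(w)\le c$. In particular, $\nu$ is a continuous semimeasure.

Next put $\alpha'_s:=(\kappa/4)^{n_0(s)+n_2(s)}(1-\kappa/2)^{n_1(s)}$ for $s\in\{0,1,2\}^n$. These numbers sum to $1$. Let $\nu'$ be the least continuous semimeasure with $\nu'(w)\ge\alpha'_sP_s(w)$ for all $s$ and all $w\in\Omega_s$.

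\emph{The parameters.} Form the sum of the functions $2^{-i-l}(\nu+\nu')$ over all $n$, all $\beta=4^i$ with $i\ge1$, and all $l$ with $\M(\Omega_\emptyset)>2^{-l-1}$. The sets $\Omega_\emptyset$ for different $n$ are disjoint subsets of $X$, so this sum is at most $8$ on the empty string. It is lower semicomputable, so $\M$ is at least $c_3$ times the sum for some $c_3>0$. Fix $\beta=4^i$ with $c_32^i\ge1$. For each $n$ take the $l$ with $2^{-l-1}<\M(\Omega_\emptyset)\le2^{-l}$. Then
$$
N\ge\nu+\nu'\qquad\text{and}\qquad N(A_\emptyset)\le\beta .
$$

\emph{The secret.} Build $s$ digit by digit. Extend $\sigma$ by $1$ or $2$ if the resulting word is active, and by $0$ otherwise. We check that $N(A_\sigma)\le\beta_\sigma\alpha_\sigma$ along $s$. For the digit $0$ this holds because (i) is false. For the digit $1$ it follows from (i) and from $N(A_{\sigma0})+N(A_{\sigma1})\le N(A_\sigma)$. For the digit $2$, condition (ii) gives
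$$
N(A_{\sigma2})\le\sum_{w\in A_\sigma}N(w0)\le(\beta_\sigma-\tfrac1{36})\alpha_\sigma\le(\beta_\sigma-\tfrac1{72})(1-\kappa)\alpha_\sigma .
$$
As $N\ge0$, it follows that $n_2(s)\le72\beta$. Moreover, $N\ge\nu'$ and (\ref{eq:A}) give $\alpha'_s3^{-n_2(s)}/2\le\beta\alpha_s$. Hence $(1+\kappa/2)^{n_1(s)}$ is at most $4^{n_0(s)}$ times a constant depending only on $\beta$. So $n_0(s)\ge\gamma'n$ for large $n$, where $\gamma'>0$ depends only on $\beta$.

\emph{The errors.} Let $\sigma0$ be a prefix of $s$, so that (ii) is false for $\sigma$. Every $w\in A_\sigma$ with $N(w1)>N(w0)/3$ has $N(w1)>c_\sigma(w)/9$. These strings therefore have $P_\sigma$-weight at most $3^{-n_2(\sigma)}/4$. By (\ref{eq:A}), the remaining strings of $A_\sigma$ have weight at least $3^{-72\beta}/4$. On them the forecast is at most $1/4$, so the classifier predicts $0$ and errs with probability $2/3$. On any other string it errs with probability at least $1/3$. Averaged over $F$, the expected number of errors is thus at least $n/3+\gamma'3^{-72\beta}n/12$. For some $F$ the distribution $P=P_F$ attains this average.\qed
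\end{proof}

\end{document}
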